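\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mt}{\widetilde M}
\newcommand{\xit}{\widetilde\xi}

\title{Concentration and Mean-Square Bounds for Contractive\\ Stochastic Approximation: A Proof by One Exit Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chandak's mean-square bound and sub-Gaussian all-time concentration bound for stochastic approximation with multiplicative noise and a contraction in an arbitrary norm. The original proof derives a Lyapunov drift inequality, solves it, and runs a separate induction for each bound. We replace these steps by one deterministic lemma, proved with the triangle inequality: when the error first exceeds its claimed bound, the averaged noise exceeds a fixed fraction of that bound. In $L^2$, a variance estimate rules this out. Along sample paths, the Azuma--Hoeffding inequality makes it unlikely. Both theorems follow with smaller constants, and the concentration bound holds under a weaker stepsize condition. The same lemma also reduces the factor $\log k$ in that bound to $\log\log k$.
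\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation, multiplicative noise, maximal concentration, first exit time

\section{Introduction}

Stochastic approximation (SA) computes a fixed point of a map by repeatedly moving a small step towards a noisy evaluation of it. Q-learning and temporal-difference learning are standard examples \cite{BT}. Two features of such examples complicate their finite-time analysis. The map may contract only in a non-smooth norm, such as $\ell_\infty$. The noise may also be multiplicative, meaning that it grows with the iterate, so that bounds on the noise and on the error depend on each other.

Chen et al.\ \cite{CMSS} obtained mean-square bounds in this setting by smoothing the norm with a Moreau envelope. Chen, Maguluri and Zubeldia \cite{CMZ} added a bootstrapping argument and obtained all-time concentration with Weibull tails. They also showed that sub-Gaussian tails are in general impossible if the stepsize is chosen independently of the confidence level. Chandak \cite{Chandak} then proved that a logarithmic dependence on the confidence level suffices for a sub-Gaussian tail. That proof, the simplest we know of, needs no smoothing. It subtracts an averaged noise sequence from the iterates and establishes a drift inequality for the squared error of what remains. The inequality is then unrolled and summed, once in expectation and once on an intersection of good events. The two theorems take nine lemmas in all.

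We show that no drift inequality is needed. Let $r_k$ be the bound to be proved on the error, and let $\lambda$ be the contraction factor. The error is the sum of the averaged noise and a remainder. While the bound holds, each step averages the remainder with a point of norm at most $\lambda r_k$. Since $r_k$ shrinks slowly, convexity keeps the remainder in the ball of radius $(1-\eps)r_k$, where $\eps=(1-\lambda)/4$. The bound can therefore first fail only at a time when the averaged noise alone covers the gap $\eps r_k$.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{One lemma for both bounds.} Lemma~\ref{lem:exit} makes the observation above precise. It simplifies the argument of \cite{Chandak} in three ways.
\begin{itemize}
\item \emph{No error recursion is solved.} Noise estimates are never propagated through the dynamics. This removes the drift inequality and the product and summation lemmas used to evaluate it.
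\item \emph{The noise is examined only at the exit time.} One exit time replaces three families of good events. Azuma--Hoeffding is applied to noise bounded by a constant, in place of a bound depending on time and on the confidence level.
\item \emph{The two inductions become one.} The lemma holds equally for the norm along a sample path and for the $L^2$ norm, and each theorem follows from it in one paragraph.
\end{itemize}
\item \textbf{Stronger statements.} Theorems~\ref{thm:mse} and~\ref{thm:conc} contain Theorems 1 and 2 of \cite{Chandak}, including their explicit constants. The concentration bound needs only $\beta\ge 2/(1-\lambda)$ instead of $\beta\ge 4/(1-\lambda)$. Theorem~\ref{thm:lil} is an iterated-logarithm refinement, on which nothing else depends.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{Chandak}. From it we keep the averaged noise, the truncation of the noise by an indicator, the coordinatewise use of Azuma--Hoeffding, and the form of the constants. Noise averaging is attributed there to Bravo and Cominetti \cite{BC}. It also appears in analyses of Q-learning \cite{Tsitsiklis,Wainwright}.

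\paragraph{Mean-square bounds.} The $O(1/k)$ rate for contractions in arbitrary norms is due to \cite{CMSS}. Proving by induction that the iterates stay bounded in expectation is a feature of Mitra's analysis of temporal-difference learning \cite{Mitra} and of \cite{Chandak}.

\paragraph{Concentration bounds.} Our lemma descends from the classical argument that traps the iterates in a sequence of shrinking boxes \cite{Tsitsiklis,BT}, made quantitative in \cite{EM}. There the box shrinks once per epoch, whereas here the radius changes at every step. Qu and Wierman \cite{QW} avoid epochs by a recursion for the unsquared error, for weighted max norms and bounded noise. Splitting a failure event according to the first exit is also standard \cite{TB,Dalal}. Time-uniform bounds for errors obeying a scalar almost-supermartingale recursion, including iterated-logarithm rates, are developed in \cite{Pham,BR}. For Markovian noise, see \cite{AMZ} and the shrinking-tube bounds of \cite{LLZ}.

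What we add is that a single comparison with the target radius handles the arbitrary norm and the multiplicative noise together, for both kinds of bound.

\subsection{Outline and Notation}

Section~\ref{sec:results} states the results, Section~\ref{sec:outline} sets up the proof, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:mse} and~\ref{app:conc} complete the proofs, and Appendix~\ref{app:add} covers additive noise. We fix an arbitrary norm $\|\cdot\|$ on $\RR^d$. Logarithms are natural unless a base is shown.

\section{Problem Formulation and Results}\label{sec:results}

Starting from a fixed $x_0\in\RR^d$, let
\begin{equation}\label{eq:sa}
x_{k+1}=x_k+\beta_k\big(f(x_k)-x_k+M_{k+1}\big),\qquad \beta_k=\frac{\beta}{k+h},
\end{equation}
where $\beta,h>0$. Write $\FF_k=\sigma(M_1,\dots,M_k)$.

\begin{assumption}\label{as:f}
For some $\lambda\in[0,1)$, the map $f:\RR^d\to\RR^d$ satisfies $\|f(x)-f(y)\|\le\lambda\|x-y\|$ for all $x,y$.
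\end{assumption}

Let $x^*$ be the fixed point of $f$. With $\sigma>0$ the noise level in the assumptions below, set
\[
D=\|x_0-x^*\|,\qquad \Gamma=2+4\|x^*\|^2+8D^2,\qquad K=\frac{64\beta\sigma^2}{(1-\lambda)^2}.
\]

\subsection{Mean-Square Error Bound}

\begin{assumption}\label{as:mse}
For all $k\ge0$, $\EE[M_{k+1}\mid\FF_k]=0$ and $\EE[\|M_{k+1}\|^2\mid\FF_k]\le\sigma^2(1+\|x_k\|^2)$.
\end{assumption}

Let $\zeta_1$ be any constant such that all square-integrable martingale differences $Y_1,\dots,Y_n$ in $\RR^d$ satisfy
\begin{equation}\label{eq:type}
\EE\Big\|\sum_i Y_i\Big\|^2\le\zeta_1\sum_i\EE\|Y_i\|^2 .
\end{equation}
If $a\|\cdot\|_2\le\|\cdot\|\le b\|\cdot\|_2$, then $\zeta_1=(b/a)^2$ works, by orthogonality of martingale differences.

\begin{theorem}\label{thm:mse}
Under Assumptions~\ref{as:f} and~\ref{as:mse}, let $A_1=K\zeta_1$, $\beta\ge2/(1-\lambda)$ and $h\ge\max\{2\beta,A_1\}$. Then
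\[
\EE\|x_k-x^*\|^2\le\frac{2hD^2+\Gamma A_1/4}{k+h}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{remark}[The $\ell_\infty$ norm]
For $p\ge2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$ \cite[Example 5.11]{Beck}, which gives \eqref{eq:type} for $\ell_p$ with $\zeta_1=p-1$. As in \cite{Chandak}, taking $p=2\log d$ shows that $\zeta_1=2e\log d$ works for $\ell_\infty$ when $d\ge3$. For $\beta=2/(1-\lambda)$, the noise term in Theorem~\ref{thm:mse} is then of order $\Gamma\sigma^2\log d/((1-\lambda)^3(k+h))$.
\end{remark}

\subsection{Concentration Bound}

\begin{assumption}\label{as:conc}
For all $k\ge0$, $\EE[M_{k+1}\mid\FF_k]=0$ and $\|M_{k+1}\|^2\le\sigma^2(1+\|x_k\|^2)$ almost surely.
\end{assumption}

Choose $\ell,u>0$ with $\ell\|\cdot\|_\infty\le\|\cdot\|\le u\|\cdot\|_\infty$. Put $\zeta_2=(u/\ell)^2$ and $A_2=4K\zeta_2$. For the $\ell_\infty$ norm one can take $\zeta_2=1$.

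\begin{theorem}\label{thm:conc}
Under Assumptions~\ref{as:f} and~\ref{as:conc}, let $\delta\in(0,1)$, $\beta\ge2/(1-\lambda)$ and $h\ge\max\{2\beta,\,1+A_2\log(A_2d/\delta)\}$. Then
\[
\PP\left(\forall k\ge0:\ \|x_k-x^*\|^2\le\frac{2hD^2+\frac14\Gamma A_2\log\frac{d(k+1)}{\delta}}{k+h}\right)\ge1-\frac{\pi^2}{3}\delta .
\]
\end{theorem}

\begin{remark}[Comparison with \cite{Chandak}]
The numerator in Theorem~\ref{thm:conc} is at most $\mathfrak c_4\log(d(k+1)/\delta)$, where
\[
\mathfrak c_4=\frac{2hD^2}{\log(d/\delta)}+\frac{\Gamma A_2}{4}.
\]
This is the form stated in \cite[Theorem 2]{Chandak}. As $\delta\to0$, the smallest admissible $h$ is $\Theta(\log(1/\delta))$, and with that choice $\mathfrak c_4$ stays bounded.

Our $A_1$ and $A_2$ carry the numerical factors $64$ and $256$. The explicit bounds of \cite{Chandak} are the same expressions with $112$ and $672$. With those larger constants, they are proved for $h\ge2\beta+A_1$ and $h\ge2\beta+1+A_2\log(A_2d/\delta)$, respectively. These conditions imply ours, because $t\mapsto t\log(td/\delta)$ exceeds $-1$ and increases wherever it is positive.
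\end{remark}

Grouping the times into blocks before taking a union bound improves the dependence on $k$.

\begin{theorem}\label{thm:lil}
Under Assumptions~\ref{as:f} and~\ref{as:conc}, let $\delta\in(0,1)$, $\beta\ge2/(1-\lambda)$ and $h\ge\max\{2\beta,\,4A_2\log(2\beta d/\delta)\}$. Then, with probability at least $1-\pi^2\delta/3$, for all $k\ge0$,
\[
\|x_k-x^*\|^2\le\frac{2hD^2+\Gamma A_2\Lambda_k}{k+h},\qquad\text{where }\ \Lambda_k=\log\frac{d\,\big(2+2\beta\log(1+k/h)\big)}{\delta}.
\]
\end{theorem}

\section{Proof Outline}\label{sec:outline}

From now on, Assumption~\ref{as:f} holds, $\beta\ge2/(1-\lambda)$ and $h\ge2\beta$. Put $\eps=(1-\lambda)/4\le1/4$. Then
\begin{equation}\label{eq:step}
\beta_k\le\frac12,\qquad \frac{\beta_{k+1}}{\beta_k}\ge1-\frac{\beta_k}{\beta}\ge1-2\eps\beta_k .
\end{equation}
The averaged noise is given by $\xi_0=0$ and $\xi_{k+1}=(1-\beta_k)\xi_k+\beta_kM_{k+1}$. With the deterministic weights $w_{k,i}=\beta_i\prod_{i<j<k}(1-\beta_j)$, we have
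\begin{equation}\label{eq:w}
\xi_k=\sum_{i<k}w_{k,i}M_{i+1},\qquad \sum_{i<k}w_{k,i}^2\le\beta_k .
\end{equation}
The inequality holds by induction, since \eqref{eq:step} gives $(1-\beta_k)^2\beta_k+\beta_k^2\le\beta_k(1-\beta_k/2)\le\beta_{k+1}$.

Each theorem asserts that the error is at most $r_k$, where
\begin{equation}\label{eq:r}
r_k^2=\frac{2hD^2+\Gamma T_k/4}{k+h},\qquad\text{and hence}\qquad \eps^2r_k^2\ge\sigma^2\Gamma\beta_k\,\frac{T_k}{K},
\end{equation}
for a suitable positive nondecreasing sequence $(T_k)$. The theorems measure the error in different ways. To treat them together, let the size $|Y|$ of a random vector $Y$ mean either
\[
|Y|=\big(\EE\|Y\|^2\big)^{1/2}\qquad\text{or}\qquad |Y|=\|Y(\omega)\|\ \text{ for one fixed outcome }\omega .
\]
Both choices are homogeneous, obey the triangle inequality, and satisfy $|f(Y)-x^*|\le\lambda|Y-x^*|$.

\begin{lemma}[Exit lemma]\label{lem:exit}
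For either choice of $|\cdot|$, suppose that $k$ is the first index with $|x_k-x^*|>r_k$. Then:
\begin{enumerate}
\item[(a)] $|\xi_k|>\eps r_k$.
\item[(b)] If $T_i\le i+h$ for all $i$, then $1+|x_i|^2\le\Gamma$ for all $i<k$.
\end{enumerate}
\end{lemma}

Thus an exit requires a large average of noise terms that are each of ordinary size.

\subsection{Mean-Square Error Bound}

Use the $L^2$ norm and $T_k=A_1$. Part (b) and \eqref{eq:w} give $|\xi_k|\le\eps r_k$ at a first exit. This contradicts part (a), so there is no exit.

\subsection{Concentration Bound}

Use the pathwise norm and $T_k=A_2\log(d(k+1)/\delta)$. By part (b), the noise agrees up to the first exit with a bounded martingale difference sequence. Azuma--Hoeffding then bounds the probability of a first exit at time $k$ by $2\delta/(k+1)^2$.

\section{Conclusions and Generalizability of Techniques}\label{sec:concl}

Both bounds come from comparing the averaged noise with the target radius at one time. Lemma~\ref{lem:exit} uses no martingale structure, so it remains available for other noise models once an estimate for $\xi_k$ is known. It also uses $f$ only through the inequality $\|f(x_k)-x^*\|\le\lambda\|x_k-x^*\|$. All three theorems therefore remain true when $f(x_k)$ is replaced by any $\FF_k$-measurable vector satisfying that inequality. This covers quasi-contractions, as well as time-varying contractions with a common fixed point and a common factor $\lambda$.

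\appendix

\section{Proofs for the mean-square error bound (Theorem~\ref{thm:mse})}\label{app:mse}

\subsection{Proof of Lemma~\ref{lem:exit}}

Put $y_i=x_i-x^*-\xi_i$. The noise cancels in \eqref{eq:sa}, leaving
\[
y_{i+1}=(1-\beta_i)y_i+\beta_i\big(f(x_i)-x^*\big).
\]
Since $(T_i)$ is nondecreasing, \eqref{eq:step} gives $r_{i+1}/r_i\ge(\beta_{i+1}/\beta_i)^{1/2}\ge1-2\eps\beta_i$.

We claim that $|y_i|\le(1-\eps)r_i$ for all $i\le k$. At $i=0$ we have $|y_0|=D\le r_0/\sqrt2\le(1-\eps)r_0$. If the claim holds at some $i<k$, then $|x_i-x^*|\le r_i$ and $\lambda=1-4\eps$ give
\[
|y_{i+1}|\le(1-\beta_i)(1-\eps)r_i+\beta_i\lambda r_i=(1-\eps-3\eps\beta_i)r_i\le(1-\eps)(1-2\eps\beta_i)r_i\le(1-\eps)r_{i+1}.
\]
This proves the claim. Hence $|\xi_k|\ge|x_k-x^*|-|y_k|>\eps r_k$, which is (a). For (b), if $i<k$ and $T_i\le i+h$, then
\[
1+|x_i|^2\le1+2\|x^*\|^2+2r_i^2\le1+2\|x^*\|^2+4D^2+\Gamma/2=\Gamma .\tag*{$\square$}
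\]

\subsection{Proof of Theorem~\ref{thm:mse}}

Take $T_k=A_1=K\zeta_1\le h$ and $|Y|=(\EE\|Y\|^2)^{1/2}$. Suppose the bound first fails at $k$. Lemma~\ref{lem:exit}(b) and Assumption~\ref{as:mse} give $\EE\|M_{i+1}\|^2\le\sigma^2\Gamma$ for $i<k$. By \eqref{eq:type}, \eqref{eq:w} and \eqref{eq:r},
\[
|\xi_k|^2\le\zeta_1\sigma^2\Gamma\beta_k\le\eps^2r_k^2 ,
\]
contradicting Lemma~\ref{lem:exit}(a).\hfill$\square$

\section{Proofs for the concentration bounds (Theorems~\ref{thm:conc} and~\ref{thm:lil})}\label{app:conc}

The Azuma--Hoeffding inequality \cite{Hoeffding,Azuma}, in its maximal form, says the following. Let $(S_k)$ be a real martingale with $S_0=0$ whose increments are bounded in absolute value by constants $c_i$, and let $\sum_{i\le n}c_i^2\le V$. Then $\PP(\max_{k\le n}S_k>t)\le e^{-t^2/(2V)}$ for $t>0$. Applying this to each coordinate and each sign shows that martingale differences in $\RR^d$ with $\|Y_i\|\le c_i$ satisfy
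\begin{equation}\label{eq:azuma}
\PP\Big(\max_{k\le n}\Big\|\sum_{i\le k}Y_i\Big\|>t\Big)\le2d\exp\Big(-\frac{t^2}{2\zeta_2V}\Big).
\end{equation}
The maximum is needed only for Theorem~\ref{thm:lil}.

\subsection{Proof of Theorem~\ref{thm:conc}}

Let $L_k=\log(d(k+1)/\delta)$ and $T_k=A_2L_k$. Since $\log t\le t$,
\[
T_k=A_2\log\frac{A_2d}{\delta}+A_2\log\frac{k+1}{A_2}\le(h-1)+(k+1)=k+h .
\]
Define
\[
\Mt_{i+1}=M_{i+1}\mathbf 1\{1+\|x_i\|^2\le\Gamma\},\qquad \xit_k=\sum_{i<k}w_{k,i}\Mt_{i+1}.
\]
The indicator is $\FF_i$-measurable, so the $\Mt_{i+1}$ are martingale differences, and $\|\Mt_{i+1}\|^2\le\sigma^2\Gamma$ almost surely. If a sample path first violates the bound at time $k$, then $\xit_k=\xi_k$ by Lemma~\ref{lem:exit}(b), and $\|\xi_k\|>\eps r_k$ by Lemma~\ref{lem:exit}(a). Thus
\begin{equation}\label{eq:incl}
\{\exists k:\ \|x_k-x^*\|>r_k\}\subseteq\{\exists k:\ \|\xit_k\|>\eps r_k\}.
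\end{equation}
For fixed $k$, \eqref{eq:w} lets us apply \eqref{eq:azuma} to the sum $\xit_k$ with $V=\sigma^2\Gamma\beta_k$. Moreover, \eqref{eq:r} gives $\eps^2r_k^2\ge4\zeta_2VL_k$. The right side of \eqref{eq:incl} therefore has probability at most
\[
\sum_{k\ge0}2d\,e^{-2L_k}\le\sum_{k\ge0}\frac{2\delta}{(k+1)^2}=\frac{\pi^2}{3}\delta .\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:lil}}

Take $T_k=4A_2\Lambda_k$. Since $2+2\beta\log(1+t)\le2\beta e^t$ for $t\ge0$, we have $\Lambda_k\le\log(2\beta d/\delta)+k/h$. Also $4A_2\le h$, because $\log(2\beta d/\delta)>1$. Hence $T_k\le k+h$, and \eqref{eq:incl} holds for these radii. We bound its right side by the geometric blocking familiar from the law of the iterated logarithm; see, e.g., \cite{Howard}.

Let $a_k=\prod_{j<k}(1-\beta_j)^{-1}$, which increases from $1$ to $\infty$. Then
\[
S_k=a_k\xit_k=\sum_{i<k}a_{i+1}\beta_i\Mt_{i+1}
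\]
is a martingale. The blocks $I_n=\{k:2^{n-1}\le a_k<2^n\}$, $n\ge1$, partition the times. They are finite, and they are nonempty because $a_{k+1}\le 2a_k$. Since $-\log_2(1-t)\le2t$ on $[0,1/2]$, every $k\in I_n$ satisfies
\[
n\le1+\log_2a_k\le1+2\sum_{j<k}\beta_j\le2+2\beta\log(1+k/h),
\]
and so $\Lambda_k\ge\log(dn/\delta)$.

Fix $n$, and put $m=\max I_n$ and $V=\sigma^2\Gamma a_m^2\beta_m$. By \eqref{eq:w}, inequality \eqref{eq:azuma} applies to $(S_k)_{k\le m}$ with this $V$. Suppose $\|\xit_k\|>\eps r_k$ for some $k\in I_n$. Then \eqref{eq:r}, $a_k\ge a_m/2$ and $\beta_k\ge\beta_m$ give
\[
\|S_k\|^2>16\zeta_2\sigma^2\Gamma a_k^2\beta_k\Lambda_k\ge4\zeta_2V\log(dn/\delta).
\]
By \eqref{eq:azuma}, this has probability at most $2d(\delta/(dn))^2\le2\delta/n^2$. Summing over $n$ finishes the proof.\hfill$\square$

\section{Additive Noise Model}\label{app:add}

Suppose that $\sigma^2(1+\|x_k\|^2)$ is replaced by $\sigma^2$ in Assumptions~\ref{as:mse} and~\ref{as:conc}. Then neither Lemma~\ref{lem:exit}(b) nor the truncation is needed, so the requirement $T_k\le k+h$ can be dropped. Part (a) does not depend on the value of $\Gamma$. The proofs above, with $\Mt_{i+1}=M_{i+1}$, thus give all three bounds with $\Gamma$ replaced by $1$, for every $\beta\ge2/(1-\lambda)$ and $h\ge2\beta$. This recovers the additive-noise results of \cite[Appendix C]{Chandak}.

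\begin{thebibliography}{99}\small

\bibitem{AMZ} S.~Agrawal, S.~T. Maguluri and M.~Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

\bibitem{Azuma} K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19:357--367, 1967.

\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{BR} S.~Bonnerjee and A.~Ramdas. A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570, 2026.

\bibitem{BC} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. arXiv:2208.04193, 2022.

\bibitem{Chandak} S.~Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

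\bibitem{CMSS} Z.~Chen, S.~T. Maguluri, S.~Shakkottai and K.~Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. \emph{NeurIPS}, 2020. arXiv:2002.00874.

\bibitem{CMZ} Z.~Chen, S.~T. Maguluri and M.~Zubeldia. Concentration of contractive stochastic approximation: Additive and multiplicative noise. arXiv:2303.15740, 2023.

\bibitem{Dalal} G.~Dalal, B.~Sz\"or\'enyi, G.~Thoppe and S.~Mannor. Finite sample analyses for TD(0) with function approximation. \emph{AAAI}, 2018. arXiv:1704.01161.

\bibitem{EM} E.~Even-Dar and Y.~Mansour. Learning rates for Q-learning. \emph{J. Mach. Learn. Res.} 5:1--25, 2003.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem{Howard} S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49:1055--1080, 2021.

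\bibitem{LLZ} J.~Li, Y.~Luo and X.~Zhang. Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833, 2026.

\bibitem{Mitra} A.~Mitra. A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476, 2024.

\bibitem{Pham} T.~Pham, A.~Rinaldo and P.~Sarkar. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273, 2025.

\bibitem{QW} G.~Qu and A.~Wierman. Finite-time analysis of asynchronous stochastic approximation and Q-learning. \emph{COLT}, 2020. arXiv:2002.00260.

\bibitem{TB} G.~Thoppe and V.~S. Borkar. A concentration bound for stochastic approximation via Alekseev's formula. arXiv:1506.08657, 2015.

\bibitem{Tsitsiklis} J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning} 16:185--202, 1994.

\bibitem{Wainwright} M.~J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

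\end{thebibliography}

\end{document}
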